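\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Fixed Point Algorithms with Few Increases of the Residual:\\
Optimal Rates and Application to Line Search}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Many line search algorithms for finding a fixed point of a nonexpansive mapping on a real Hilbert space are designed to make the residual decrease. This paper determines the worst-case cost of avoiding increases. We consider deterministic algorithms that have a prescribed budget of $n$ evaluations of the mapping and whose residual increases at most $m$ times, trial points included. In dimension at least $2n+1$, the best residual that they can guarantee from a starting point within distance $R$ of a fixed point is
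\[
R\,n^{-1+2^{-m-1}}
\]
up to absolute constants, for all $n\geq 1$ and $m\geq 0$. Thus, if no increase is allowed, no choice of directions and step sizes improves the order $n^{-1/2}$ of the Krasnosel'ski\u\i-Mann algorithm. One increase gives the order $n^{-3/4}$, and $\log_2\log_2 n+O(1)$ increases are necessary and sufficient for the optimal order $1/n$. The upper bound is attained by restarting the Krasnosel'ski\u\i-Mann algorithm from suitable averages. The lower bound uses nonlinear mappings assembled from rotations at different speeds. It also bounds from below the number of trial points that a monotone line search must reject in order to accelerate.

\section{Introduction}\label{sec:1}
Let $H$ be a real Hilbert space and let $T\colon H\to H$ be {\em nonexpansive}, that is, $1$-Lipschitz. We study the problem
\begin{align}\label{prob}
\text{find } x^\star\in \mathrm{Fix}(T):=\{x\in H\colon T(x)=x\},
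\end{align}
and measure the accuracy of a point by its {\em residual} $r(x):=\|x-T(x)\|$. Given $x_0\in H$ and $R>0$, we denote by $\mathcal{T}_R$ the class of nonexpansive mappings that have a fixed point within distance $R$ of $x_0$.

The {\em Krasnosel'ski\u\i-Mann algorithm} $x_{k+1}:=x_k+\alpha(T(x_k)-x_k)$, where $\alpha\in(0,1)$, satisfies
\begin{align}\label{km}
r(x_{k+1})\leq r(x_k) \quad\text{and}\quad r(x_n)=O\left(R/\sqrt{n}\right)
\end{align}
on $\mathcal{T}_R$ \cite{bc,csv}. The {\em Halpern algorithm} $x_{k+1}:=(x_0+(k+1)T(x_k))/(k+2)$ \cite{halpern} has the better estimate
\begin{align}\label{halp}
r(x_n)\leq \frac{2R}{n+1}
\end{align}
\cite{lieder} (see also \cite{kim,ss}), and Park and Ryu \cite{pr} proved that no deterministic algorithm improves on \eqref{halp} in high dimension. Its residuals, however, are far from monotone. For $T=-\mathrm{Id}$ and $x_0\neq0$, they increase at every second step.

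A different route to acceleration keeps the monotonicity in \eqref{km} and looks for better steps by line search \cite{gfb,mp}. Iiduka \cite{iiduka} combined this idea with nonlinear conjugate gradient directions. His algorithms move from $x$ to $x+\alpha d$ only if the Armijo-type condition
\begin{align}\label{armijo}
r(x+\alpha d)^2-r(x)^2\leq \delta\alpha\langle x-T(x),d\rangle
\end{align}
and a curvature condition hold, where $\delta\in(0,1)$ and $\alpha\in(0,1]$. When $\langle x-T(x),d\rangle\leq0$, condition \eqref{armijo} excludes any increase of the residual. The rate estimates in \cite[Theorem 2.6]{iiduka} presuppose that such steps are found, and they count only accepted iterates. In the experiments of \cite[Section 3]{iiduka}, the search often failed for several of the conjugate gradient formulas, and the variants with high success rates were the fastest. The design of algorithms whose steps meet the conditions reliably was left for future work \cite[Section 4]{iiduka}.

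This suggests two questions. How fast can an algorithm be if none of the steps it tries increases the residual? How much is gained by tolerating a few exceptions?

To make the questions precise, we define a {\em deterministic algorithm with budget $n$} to be a rule that generates $x_1,\ldots,x_n\in H$, where $x_k$ is an arbitrary function of $(x_i,T(x_i))_{i<k}$. Every point at which $T$ is evaluated belongs to the sequence, including the trial points of a line search. An algorithm that stops early is regarded as repeating its last point. We call $k\in\{1,\ldots,n\}$ an {\em ascent} if
\begin{align*}
r(x_k)>r(x_{k-1}).
\end{align*}
Let $\mathcal{E}(n,m)$ be the infimum of $\sup_{T\in\mathcal{T}_R}r(x_n)$ over all deterministic algorithms with budget $n$ that have at most $m$ ascents for each $T\in\mathcal{T}_R$. The algorithms may depend on $n$, $m$, and $R$.

Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that, for all $n\geq1$ and $m\geq0$ and whenever $\dim H\geq 2n+1$,
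\begin{align}\label{main}
2^{-27}\,\frac{R}{n^{\gamma_m}}\leq \mathcal{E}(n,m)\leq 2^{13}\,\frac{R}{n^{\gamma_m}},
\qquad \gamma_m:=1-\frac{1}{2^{m+1}}.
\end{align}
The optimal exponents for $m=0,1,2,3,\ldots$ are therefore $1/2,3/4,7/8,15/16,\ldots$. We have not optimized the constants. Since they do not depend on $m$, the result also shows that $\log_2\log_2n+O(1)$ ascents are necessary and sufficient for the order $R/n$ (Corollary \ref{cor:loglog}).

Lower bounds of order $n^{-1/2}$ were known for recurrences of a prescribed form, such as the proximal point algorithm \cite{gy}, Krasnosel'ski\u\i-Mann iterations in normed spaces \cite{cc}, and stationary linear methods for saddle point problems \cite{gpdo}. The lower bounds for unrestricted algorithms are of order at most $1/n$ \cite{diak,jr,pr}. The evaluation overhead of safeguarding Anderson acceleration was studied in \cite{jsy}. To our knowledge, neither the lower bound in \eqref{main} for any fixed $m$, including $m=0$, nor the upper bound for $m\geq1$ was known.

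The lower bound places no restriction on the form or the memory of the algorithm, and it cannot be proved with affine examples. Indeed, let $T$ be affine and put $x_k:=T^k(x_0)$ for $k<n$. The mean of these points has residual $\|x_0-T^n(x_0)\|/n\leq 2R/n$, a number that is known without a further evaluation. Taking for $x_n$ the better of this mean and $x_{n-1}$ gives $r(x_n)\leq 2R/n$ with no ascent.

Several of our tools come from earlier work. The variance estimate in Lemma \ref{lem:avg}(i) is a form of Zarantonello's inequality \cite{zar}, and its use along an orbit is familiar from nonlinear ergodic theory \cite{baillon,bruck}. Restarts from averages were used in \cite{ahll} to obtain linear convergence under a sharpness assumption, which we do not make. Schedules with exponents $1-2^{-j}$ occur in online learning with few switches \cite{cds}. The lower bound uses the resisting oracle technique \cite{ny} and Kirszbraun's theorem \cite{kirsz}: a $q$-Lipschitz mapping from a subset of a Euclidean space into that space has a $q$-Lipschitz extension to the whole space.

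Section \ref{sec:2} proves the upper bound, Section \ref{sec:3} proves the lower bound, and Section \ref{sec:4} applies the results to accelerated and line search algorithms. Throughout, $S:=(\mathrm{Id}+T)/2$. By the parallelogram law, for all $x,y\in H$,
\begin{align}\label{firm}
\|S(x)-S(y)\|^2+\|(x-S(x))-(y-S(y))\|^2\leq\|x-y\|^2.
\end{align}

\section{Fixed point algorithms with at most $m$ ascents}\label{sec:2}
The algorithm below iterates $S$ and occasionally restarts from the mean of a window of consecutive iterates. It selects a window whose variance is decreasing slowly, and the windows become shorter from one restart to the next.

Given $y\in H$ and an integer $t\geq1$, define, for integers $i,k\geq0$,
\begin{align}\label{window}
y_i:=S^i(y),\qquad
\bar y_k:=\frac1t\sum_{i=0}^{t-1}y_{k+i},\qquad
V_k:=\frac1t\sum_{i=0}^{t-1}\|y_{k+i}-\bar y_k\|^2.
\end{align}
Given $n\geq1$ and $m\geq0$, put
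\begin{align}\label{schedule}
\xi_j:=2^{-3j-8}\,n^{1-2^{j-m-1}},\qquad t_j:=\lceil\xi_j\rceil\qquad(0\leq j\leq m+1).
\end{align}
Then $t_0\geq t_1\geq\cdots\geq t_{m+1}=1$. Let $J\leq m$ be the least $j\geq0$ with $t_{j+1}=1$, and put
\begin{align*}
M_j:=\left\lceil 4^j\,(t_j/t_{j+1})^2\right\rceil,\qquad L_j:=M_jt_{j+1}+t_j\qquad(0\leq j\leq J).
\end{align*}

\begin{algo}\label{algo}
\text{}

Step 0. Set $z_0:=x_0$ and $j:=0$, and start with an empty list of points.

Step 1. If $j=J$, append $z_J,S(z_J),S^2(z_J),\ldots$ to the list until it contains $n+1$ points $x_0,\ldots,x_n$, and stop.

Step 2. With $y:=z_j$ and $t:=t_j$ in \eqref{window}, append $y_0,\ldots,y_{L_j-1}$ to the list.

Step 3. With $h:=t_{j+1}$, take the first $k\in\{0,h,\ldots,(M_j-1)h\}$ that minimizes $V_k-V_{k+h}$, and set $z_{j+1}:=\bar y_k$.

Step 4. Increase $j$ by one and return to Step 1.
\end{algo}

Step 3 uses only the points generated in Step 2 and requires no evaluation of $T$. The algorithm does not use $R$.

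\subsection{Convergence rate analysis of Algorithm \ref{algo}}

\begin{thm}\label{thm:upper}
Let $n\geq1$, $m\geq0$, and $T\in\mathcal{T}_R$. Then Algorithm \ref{algo} stays within the budget $n$, has at most $m$ ascents, and satisfies
\begin{align*}
r(x_n)\leq 2^{13}R\,n^{-\gamma_m}.
\end{align*}
\end{thm}

\subsubsection{Proof of Theorem \ref{thm:upper}}
Define the largest displacement within $t$ steps by
\begin{align*}
\omega_t(y):=\max_{0\leq l\leq t}\|S^l(y)-y\|.
\end{align*}
Since $S$ is nonexpansive and has the same fixed points as $T$,
\begin{align}\label{omega}
r(y)=2\omega_1(y),\qquad \omega_t(S(y))\leq\omega_t(y),\qquad \omega_t(x_0)\leq2R.
\end{align}
The following lemma converts a bound on $\omega_t/t$ into almost the same bound on a shorter time scale. Item (ii) does this with a restart, and item (iii) reaches the time scale $1$ without one.

\begin{lem}\label{lem:avg}
Let $y\in H$, let $t,h,M\geq1$ be integers, and use the notation \eqref{window}.
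\begin{enumerate}
\item[{\em (i)}] The sequence $(V_k)$ is nonincreasing and, for all $k,l\geq0$,
\begin{align*}
\|S^l(\bar y_k)-\bar y_k\|\leq\frac lt\,\omega_t(y)+\sqrt{V_k-V_{k+l}}.
\end{align*}
\item[{\em (ii)}] If $k$ minimizes $V_k-V_{k+h}$ over $\{0,h,\ldots,(M-1)h\}$, then
$\omega_h(\bar y_k)\leq(h/t+1/\sqrt M)\,\omega_t(y)$.
\item[{\em (iii)}] $\omega_1(y_M)\leq(1/t+1/\sqrt M)\,\omega_t(y)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The identity $V_k=(2t^2)^{-1}\sum_{i,i'=0}^{t-1}\|y_{k+i}-y_{k+i'}\|^2$ shows that $(V_k)$ is nonincreasing. Since $S^l$ is nonexpansive,
\begin{align*}
\|S^l(\bar y_k)-\bar y_{k+l}\|^2+V_{k+l}
=\frac1t\sum_{i=0}^{t-1}\|S^l(\bar y_k)-S^l(y_{k+i})\|^2\leq V_k.
\end{align*}
Moreover, $\bar y_{i+1}-\bar y_i=(y_{i+t}-y_i)/t$ has norm at most $\omega_t(y)/t$ for every $i$. Hence $\|\bar y_{k+l}-\bar y_k\|\leq l\,\omega_t(y)/t$, and the triangle inequality gives (i).

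(ii) The $M$ differences add up to at most
$V_0\leq t^{-1}\sum_{i=0}^{t-1}\|y_i-y_0\|^2\leq\omega_t(y)^2$.
For the minimizing $k$ and every $l\leq h$, it follows that $V_k-V_{k+l}\leq V_k-V_{k+h}\leq\omega_t(y)^2/M$. Now apply (i).

(iii) Put $g_k:=y_k-y_{k+1}$. By \eqref{firm},
\begin{align*}
\|g_k-g_{k+l}\|^2\leq\|y_k-y_{k+l}\|^2-\|y_{k+1}-y_{k+l+1}\|^2.
\end{align*}
Sum over $k=0,\ldots,M-1$ and average over $l=0,\ldots,t-1$. The convexity of $\|\cdot\|^2$ yields
\begin{align*}
\sum_{k=0}^{M-1}\left\|g_k-\frac{y_k-y_{k+t}}{t}\right\|^2\leq\omega_t(y)^2.
\end{align*}
Thus some $k<M$ satisfies $\|g_k\|\leq\omega_t(y)/t+\omega_t(y)/\sqrt M$. Since $\omega_1(y_M)=\|g_M\|\leq\|g_k\|$, (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{omega}, an application of $S$ never increases the residual. Ascents can therefore occur only at the $J\leq m$ restarts.

If $t_0=1$, then $J=0$ and $r(x_n)\leq2R\leq 2R/\xi_0=2^9Rn^{-\gamma_m}$. Suppose that $t_0\geq2$. For $j\leq J$ we then have $t_j\geq2$, so $\xi_j>1$ and $t_j\leq2\xi_j$. Since \eqref{schedule} gives $\xi_j^2/\xi_{j+1}=2^{-3j-5}n$,
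\begin{align*}
L_j\leq\frac{4^jt_j^2}{t_{j+1}}+t_{j+1}+t_j
\leq\frac{3\cdot4^jt_j^2}{t_{j+1}}
\leq\frac{12\cdot4^j\xi_j^2}{\xi_{j+1}}=\frac38\,2^{-j}n.
\end{align*}
Hence $\sum_{j=0}^JL_j\leq n$. The budget is respected, and Step 1 applies $S$ to $z_J$ at least $L_J\geq M_J$ times.

Put $z_{J+1}:=S^{M_J}(z_J)$. Lemma \ref{lem:avg}(ii) for $j<J$ and Lemma \ref{lem:avg}(iii) for $j=J$ show that
\begin{align*}
\frac{\omega_{t_{j+1}}(z_{j+1})}{t_{j+1}}
\leq\left(1+\frac{t_j}{t_{j+1}\sqrt{M_j}}\right)\frac{\omega_{t_j}(z_j)}{t_j}
\leq\left(1+2^{-j}\right)\frac{\omega_{t_j}(z_j)}{t_j}.
\end{align*}
We have $\prod_{j\geq0}(1+2^{-j})\leq3\sqrt e<5$ and $t_{J+1}=1$. By \eqref{omega},
\begin{align*}
r(x_n)\leq2\omega_1(z_{J+1})\leq\frac{10\,\omega_{t_0}(x_0)}{t_0}\leq\frac{20R}{\xi_0}\leq2^{13}R\,n^{-\gamma_m},
\end{align*}
as claimed.
\end{proof}

\subsection{An algorithm with one ascent and fixed coefficients}
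When $m=1$, the selection in Step 3 can be avoided. It suffices to restart once from the ordinary Ces\`aro mean.

\begin{thm}\label{thm:one}
Let $T\in\mathcal{T}_R$, $N\geq1$, and $z:=N^{-1}\sum_{i=0}^{N-1}S^i(x_0)$. Then
\begin{align*}
r\left(S^N(z)\right)\leq23\,R\,N^{-3/4}.
\end{align*}
\end{thm}

\begin{proof}
Use \eqref{window} with $y:=x_0$ and $t:=N$, so that $z=\bar y_0$. All the points $y_i$ and $\bar y_l$ lie in a ball of radius $R$ about a fixed point. For $0\leq l\leq N$, the windows starting at $0$ and at $l$ share $N-l$ indices, and hence
\begin{align*}
V_0\leq\frac1N\sum_{i=0}^{N-1}\|y_i-\bar y_l\|^2\leq V_l+\frac{4R^2l}{N}.
\end{align*}
Lemma \ref{lem:avg}(i) gives $\omega_h(z)\leq4R\sqrt{h/N}$ for $1\leq h\leq N$. Take $h:=\lceil\sqrt N\rceil\leq\min\{N,2\sqrt N\}$. Lemma \ref{lem:avg}(iii), applied to $z$ with $t:=h$ and $M:=N$, yields
$r(S^N(z))\leq4\,\omega_h(z)/\sqrt N\leq16\sqrt2\,RN^{-3/4}$.
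\end{proof}

\section{Lower bound for deterministic fixed point algorithms}\label{sec:3}
The next theorem holds for every deterministic algorithm. For an algorithm with at most $m$ ascents, it gives the lower bound in \eqref{main}, even for the best of the points $x_0,\ldots,x_n$.

\begin{thm}\label{thm:lower}
Let $n\geq1$, $m\geq0$, and $\dim H\geq2n+1$. For every deterministic algorithm with budget $n$, there exists $T\in\mathcal{T}_R$ with the following property: if $k\leq n$ and
\begin{align}\label{target}
r(x_k)<2^{-27}R\,n^{-\gamma_m},
\end{align}
then at least $m+1$ of the indices $1,\ldots,k$ are ascents.
\end{thm}

The construction starts from a slow planar rotation that contracts slightly. If the algorithm reduces the residual too quickly, we use part of the contraction margin to change the latest answer, which produces an ascent. At the same time, we insert a faster rotation, in a new plane, in a region that contains none of the earlier points. If the previous rotation has speed $\theta$, the margin allows a new one with speed of order $n\theta^2$. For fixed $m$, this can be repeated $m+1$ times when the initial speed is of order $n^{-\gamma_m}$.

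\subsection{Construction of the mappings}\label{subsec:constr}
Put $Y:=n^{2^{-m-1}}$, so that $n^{-\gamma_m}=Y/n$. In this subsection we assume that $Y\geq2^{20}$. Define $\varepsilon:=1/(4n)$, $\tau:=1/(32n)$, and, for $j\geq0$,
\begin{align*}
q_j:=\sqrt{1-2^{-j}\tau},\qquad \eta_j:=\frac{2^{-j}}{24},\qquad b_j:=2^j,\qquad
\theta_j:=\frac{2^{-25-5j}\,Y^{2^j}}{n}.
\end{align*}
Then
\begin{align}\label{theta}
\theta_0\geq\tau,\qquad \theta_{j+1}\geq4\theta_j,\qquad \theta_{m+1}<1,\qquad
\frac{\theta_j^2}{\theta_{j+1}}=\frac{2^{-20-5j}}{n}.
\end{align}
For $0\leq j\leq m$, it follows that
\begin{align}\label{key}
16\theta_j^2\leq\varepsilon,\qquad
\frac{6\,b_{j+1}^2\,\theta_j^2}{\eta_j^2\,\theta_{j+1}}
=\frac{13824\cdot2^{-20-j}}{n}\leq\frac{2^{-6-j}}{n}=q_{j+1}^2-q_j^2.
\end{align}

Let $0\leq j\leq m+1$. Since $1-q_0\leq\tau\leq\theta_j<1$, there is $\zeta_j\in\mathbb{C}$ with $|\zeta_j|=q_0$ and $|1-\zeta_j|=\theta_j$. Regard $E_j:=\mathbb{C}^{j+1}$ as a real Euclidean space, and define on it
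\begin{align*}
&Z_j:=\mathrm{diag}(\zeta_0,\ldots,\zeta_j), && B_j:=\mathrm{Id}-Z_j,\\
&A_j(z):=Z_jz+(b_0,\ldots,b_j), && p_j(z):=\|z-A_j(z)\|.
\end{align*}
The mapping $A_j$ is $q_0$-Lipschitz. We have $\|B_j\|=\theta_j$, so $p_j$ is $\theta_j$-Lipschitz. By \eqref{theta}, the fixed point $c_j$ of $A_j$ satisfies
\begin{align}\label{center}
\|c_j\|\leq\sum_{l=0}^j\frac{b_l}{\theta_l}\leq\frac{2}{\theta_0}.
\end{align}

Our mappings will agree with $A_j$ only on a sublevel set of $p_j$. The first lemma shows that they have no small residuals elsewhere.

\begin{lem}\label{lem:min}
Let $s>0$, and let $F\colon E_j\to E_j$ be $q_j$-Lipschitz and equal to $A_j$ on $\{p_j\leq s\}$. Then, for all $z\in E_j$,
\begin{align*}
\min\{\|z-F(z)\|,s\}=\min\{p_j(z),s\}.
\end{align*}
\end{lem}

\begin{proof}
Only the case $p_j(z)>s$ needs proof. If $y$ lies on the segment from $z$ to $F(z)$, then
\begin{align*}
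\|y-F(y)\|\leq\|y-F(z)\|+\|z-y\|=\|z-F(z)\|.
\end{align*}
By induction, $\|y-F(y)\|\leq\|z-F(z)\|$ holds on the whole polygonal path through $z,F(z),F^2(z),\ldots$. Since $q_j<1$ and $F(c_j)=c_j$, the vertices converge to $c_j$, where $p_j$ vanishes. The path therefore contains a point $y$ with $p_j(y)=s$, and $\|z-F(z)\|\geq\|y-F(y)\|=s$.
\end{proof}

The second lemma raises the residual at one point of a sublevel set and inserts the next rotation, while preserving all values outside that set.

\begin{lem}\label{lem:mod}
Let $0\leq j\leq m$ and $1/2+2\eta_j\leq u\leq1$. Suppose that $F\colon E_j\to E_j$ is $q_j$-Lipschitz and equal to $A_j$ on $\{p_j\leq u\}$, and that $a\in E_j$ satisfies $v:=p_j(a)\leq u-\varepsilon$. Then there is a $q_{j+1}$-Lipschitz mapping $F^+$ of $E_{j+1}=E_j\times\mathbb{C}$ into itself such that
\begin{enumerate}
\item[{\em (i)}] $F^+(z,0)=(F(z),0)$ whenever $p_j(z)\geq u$;
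\item[{\em (ii)}] $F^+=A_{j+1}$ on $\{p_{j+1}\leq u-2\eta_j\}$;
\item[{\em (iii)}] $\rho:=\|(a,0)-F^+(a,0)\|$ satisfies $u<\rho<b_{j+2}$, and $\rho\geq b_{j+1}$ if $v\leq u-\eta_j$.
\end{enumerate}
\end{lem}

\begin{proof}
We omit the index $j$ from $A_j,B_j,Z_j,p_j,q_j,\eta_j,\theta_j$, and write $b:=b_{j+1}$, $\zeta:=\zeta_{j+1}$, and $\theta':=\theta_{j+1}$. Note that
\begin{align}\label{split}
p_{j+1}(z,w)^2=p(z)^2+|(1-\zeta)w-b|^2.
\end{align}
Define $F^+$ by (i) on $\mathcal{O}:=\{(z,0)\colon p(z)\geq u\}$ and by (ii) on $\mathcal{I}:=\{p_{j+1}\leq u-2\eta\}$. It is $q$-Lipschitz on each of these disjoint sets. We add $(a,0)$ to one of them, and then compare the two sets.

\medskip
{\em Case 1: $v\leq u-\eta$.} Add $(a,0)$ to $\mathcal{I}$ and put $F^+(a,0):=A_{j+1}(a,0)$. Then $F^+$ remains $q$-Lipschitz on $\mathcal{I}$. Since $\rho^2=v^2+b^2$ and $b\geq2$, item (iii) holds.

\medskip
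{\em Case 2: $v>u-\eta$.} Put
\begin{align*}
g:=a-A(a),\qquad a':=a+4B^*g,\qquad \Delta:=u^2-v^2,
\end{align*}
where $B^*$ is the adjoint of $B$. Add $(a,0)$ to $\mathcal{O}$ and put
\begin{align*}
F^+(a,0):=\left(F(a'),\sqrt{2\Delta}\right).
\end{align*}
Since $1/2\leq v\leq u\leq1$ and $\|g\|=v$, we have
\begin{align}\label{Delta}
16\theta^2\leq\varepsilon\leq\Delta\leq2\eta,\qquad \|a'-a\|\leq4\theta.
\end{align}

Let $p(z)\geq u$ and $d:=z-a$. From
$u^2\leq\|g+Bd\|^2\leq v^2+2\langle B^*g,d\rangle+\theta^2\|d\|^2$
and \eqref{Delta}, we obtain
\begin{align*}
\|z-a'\|^2=\|d\|^2-8\langle B^*g,d\rangle+16\|B^*g\|^2\leq(1+4\theta^2)\|d\|^2-3\Delta.
\end{align*}
We have $3q^2\geq2$, and \eqref{key} implies $4\theta^2\leq q_{j+1}^2-q^2$. Therefore,
\begin{align*}
\|F^+(z,0)-F^+(a,0)\|^2\leq q^2\|z-a'\|^2+2\Delta\leq q_{j+1}^2\|d\|^2,
\end{align*}
so $F^+$ is $q_{j+1}$-Lipschitz on $\mathcal{O}$.

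To verify (iii), note that $p(a')\leq v+4\theta^2\leq u$. Hence $F(a')=A(a)+4ZB^*g$ and
\begin{align*}
\rho^2=\|g-4ZB^*g\|^2+2\Delta.
\end{align*}
The diagonal entries of $ZB^*$ are $\zeta_l-q_0^2$, and their real parts are at most $q_0-q_0^2\leq\tau/2$. Since $\Delta\geq\varepsilon=8\tau$,
\begin{align*}
\rho^2\geq v^2-4\tau+2\Delta=u^2+\Delta-4\tau>u^2.
\end{align*}
Also, $\rho\leq1+4\theta+\sqrt{2\Delta}\leq2<b_{j+2}$. This proves (iii).

\medskip
{\em Comparison of $\mathcal{O}$ and $\mathcal{I}$.} Let $(y,0)\in\mathcal{O}$ and $(z,w)\in\mathcal{I}$. In both cases, $p(y)-p(z)\geq\eta$, so $D:=\|y-z\|$ satisfies $\theta D/\eta\geq1$. In both cases, the values have the form
\begin{align*}
F^+(y,0)=(F(y'),\psi),\qquad F^+(z,w)=(F(z),\zeta w+b),
\end{align*}
where $\|y'-y\|\leq4\theta$ and $0\leq\psi\leq b$. Moreover, either $w=0$ or, by \eqref{split}, $|(1-\zeta)w-b|\leq1$. Hence $|w|\leq2b/\theta'$. It follows that
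\begin{align*}
\|F^+(y,0)-F^+(z,w)\|^2
&\leq q^2(D+4\theta)^2+(q|w|+b)^2\\
&\leq q^2\left(D^2+|w|^2\right)+8\theta D+16\theta^2+\frac{5b^2}{\theta'}\\
&\leq q^2\left(D^2+|w|^2\right)+\left(8\eta+16\theta^2+\frac{5b^2}{\theta'}\right)\frac{\theta^2D^2}{\eta^2}\\
&\leq q_{j+1}^2\left(D^2+|w|^2\right).
\end{align*}
The last inequality uses $8\eta+16\theta^2\leq1\leq b^2/\theta'$ and \eqref{key}. Thus $F^+$ is $q_{j+1}$-Lipschitz on $\mathcal{O}\cup\mathcal{I}$, and Kirszbraun's theorem extends it to $E_{j+1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
After conjugating the algorithm by a translation and a dilation, we may assume that $x_0=0$ and give $R$ any convenient positive value.

\begin{proof}[Proof when $Y<2^{20}$]
Here the known bound $2R/(n+1)$ of \cite{pr} suffices. We recall the argument for completeness. Choose successively unit vectors $e_k$ orthogonal to $e_0,\ldots,e_{k-1}$ and to $x_1,\ldots,x_k$, and answer the query $x_k$ with $e_0+\sum_{i<k}\langle x_k,e_i\rangle e_{i+1}$. These answers are the values of the nonexpansive mapping
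\begin{align*}
T(x):=\left(1-\langle x,e_n\rangle\right)e_0+\sum_{i=0}^{n-1}\langle x,e_i\rangle e_{i+1}.
\end{align*}
With $\bar e:=e_0+\cdots+e_n$, this mapping fixes $\bar e/2$, whose norm is $R:=\sqrt{n+1}/2$. For all $k\leq n$, we have $\langle T(x_k)-x_k,\bar e\rangle=1$, and hence $r(x_k)\geq2R/(n+1)\geq R/n$. Therefore \eqref{target} never holds.
\end{proof}

\begin{proof}[Proof when $Y\geq2^{20}$]
Take $R:=2/\theta_0$, so that the right-hand side of \eqref{target} equals $1/2$. We identify $E_0\subset E_1\subset\cdots$ with subspaces of $H$, choosing one new orthogonal plane at a time. Let $P_j$ be the orthogonal projection onto $E_j$. A $q_j$-Lipschitz mapping $F_j\colon E_j\to E_j$ defines the nonexpansive mapping
\begin{align*}
T_j:=F_j\circ P_j+(\mathrm{Id}-P_j)
\end{align*}
on $H$, whose residual at $x$ is $\|P_jx-F_j(P_jx)\|$.

We construct by induction a mapping $F_j$, an index $k_j\leq n$, and a level $s_j$ with the following properties, where $r_0,\ldots,r_n$ are the residuals of the algorithm applied to $T_j$.
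\begin{enumerate}
\item[(a)] $1-k_j\varepsilon-3\sum_{l<j}\eta_l\leq s_j\leq1$, and $F_j=A_j$ on $\{p_j\leq s_j\}$.
\item[(b)] $r_i\geq s_j$ for all $i\leq k_j$, and $r_{k_j}<b_{j+1}$.
\item[(c)] At least $j$ of the indices $1,\ldots,k_j$ are ascents.
\end{enumerate}
Note that
\begin{align}\label{half}
1-n\varepsilon-3\sum_{l=0}^\infty\eta_l=\frac12.
\end{align}
Thus (a) implies $s_j\geq1/2$, and also $T_j\in\mathcal{T}_R$ by \eqref{center}. If the induction reaches $j=m+1$, then $m+1$ ascents occur before any residual falls below $1/2$, and $T_{m+1}$ proves the theorem.

For $j=0$, take any plane $E_0$ and put $F_0:=A_0$, $k_0:=0$, and $s_0:=1$. Since $r_0=b_0=1$, properties (a)--(c) hold.

Suppose that they hold for some $j\leq m$, and apply the algorithm to $T_j$. If
\begin{align}\label{slow}
r_i\geq s_j-\eta_j-(i-k_j)\varepsilon
\end{align}
for all $i$ with $k_j<i\leq n$, then all residuals are at least $1/2$ by (a), (b), and \eqref{half}. In that case $T_j$ proves the theorem.

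Otherwise, let $k>k_j$ be the first index at which \eqref{slow} fails, and put
\begin{align*}
u:=\min\{s_j,r_0,\ldots,r_{k-1}\},\qquad a:=P_jx_k.
\end{align*}
By (b) and the choice of $k$,
\begin{align}\label{level}
u\geq s_j-\eta_j-(k-1-k_j)\varepsilon,\qquad r_k<u-\varepsilon,\qquad r_k<s_j-\eta_j.
\end{align}
Lemma \ref{lem:min} gives $p_j(a)=r_k$ and $p_j(P_jx_i)\geq u$ for all $i<k$. Define $k_{j+1}:=k$ and $s_{j+1}:=u-2\eta_j$. By (a), \eqref{half}, and \eqref{level},
\begin{align*}
s_{j+1}\geq1-k\varepsilon-3\sum_{l\leq j}\eta_l\geq\frac12.
\end{align*}
Lemma \ref{lem:mod} therefore applies to $F_j$, $u$, and $a$. Put $F_{j+1}:=F^+$. Property (a) for $j+1$ follows from Lemma \ref{lem:mod}(ii).

Choose the new plane orthogonal to $E_j$ and to $x_1,\ldots,x_k$. This requires at most $n+2m+4$ dimensions, which are available because $n=Y^{2^{m+1}}\geq2m+4$. Then $P_{j+1}x_i=(P_jx_i,0)$ for $i\leq k$, and Lemma \ref{lem:mod}(i) gives $T_{j+1}(x_i)=T_j(x_i)$ for $i<k$. Since the algorithm is deterministic, it generates the same points $x_0,\ldots,x_k$ when applied to $T_{j+1}$. The residuals $r_0,\ldots,r_{k-1}$ are unchanged, and the residual at $x_k$ becomes $\rho\in(u,b_{j+2})$. This proves (b) for $j+1$.

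It remains to find a new ascent. If $u<s_j$, then by (b) we have $u=r_i$ for some $i$ with $k_j<i<k$, and $\rho>r_i$. If $u=s_j$, then $p_j(a)<u-\eta_j$ by \eqref{level}, so Lemma \ref{lem:mod}(iii) and (b) give $\rho\geq b_{j+1}>r_{k_j}$. In either case, one of the indices $k_j+1,\ldots,k$ is an ascent for $T_{j+1}$. This proves (c) for $j+1$ and finishes the induction.
\end{proof}

The large dimension is used only to hide the new planes from the algorithm. Suppose that the algorithm always takes $x_k\in x_0+\mathrm{span}\{x_i-T(x_i)\colon i<k\}$, as the conjugate gradient algorithms of \cite{iiduka} do. Its points for $T_j$ then stay in $E_j$. For such algorithms and $Y\geq2^{20}$, Theorem \ref{thm:lower} already holds in $\mathbb{R}^{2m+4}$.

\section{Application to accelerated and line search fixed point algorithms}\label{sec:4}
Throughout this section, $\dim H\geq2n+1$.

\subsection{Number of ascents needed for the optimal order}
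The Halpern algorithm can have $\lfloor n/2\rfloor$ ascents. Far fewer are needed for the same order of accuracy, but their number cannot stay bounded.

\begin{cor}\label{cor:loglog}
Let $n\geq2$.
\begin{enumerate}
\item[{\em (i)}] Algorithm \ref{algo} with $m:=\lceil\log_2\log_2n\rceil$ has at most $m$ ascents and satisfies $r(x_n)\leq2^{14}R/n$ for all $T\in\mathcal{T}_R$.
\item[{\em (ii)}] Let $K\geq1$. If a deterministic algorithm with budget $n$ satisfies $r(x_n)\leq KR/n$ for all $T\in\mathcal{T}_R$, then for some $T\in\mathcal{T}_R$ its number of ascents is at least
\begin{align*}
\log_2\log_2n-\log_2(27+\log_2K)-1.
\end{align*}
\end{enumerate}
\end{cor}

\begin{proof}
(i) This follows from Theorem \ref{thm:upper}, since $n^{2^{-m-1}}\leq\sqrt2$.

(ii) Let $m$ be the largest number of ascents of the algorithm over $\mathcal{T}_R$. Theorem \ref{thm:lower} gives $2^{-27}n^{2^{-m-1}}\leq K$. Taking logarithms twice proves the claim.
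\end{proof}

\subsection{Rejected trial points of a line search}
We call a deterministic algorithm a {\em monotone line search algorithm} if each $x_k$ is labeled accepted or rejected, $x_0$ is accepted, and the residuals of the accepted points form a nonincreasing sequence. By \eqref{armijo}, this covers \cite[Algorithm 2.1]{iiduka} with any deterministic line search and any conjugate gradient formula, provided that the search directions satisfy $\langle x-T(x),d\rangle\leq0$.

\begin{cor}\label{cor:line}
Let $n\geq1$ and $m\geq0$. For every monotone line search algorithm with budget $n$, there exists $T\in\mathcal{T}_R$ such that \eqref{target} can hold for some $k\leq n$ only if at least $m+1$ of the points $x_1,\ldots,x_k$ are rejected.
\end{cor}

\begin{proof}
Suppose that $l$ rejected points lie between two consecutive accepted points. The $l+1$ steps joining the two accepted points do not increase the residual in total, so at most $l$ of them are ascents. If $x_0,\ldots,x_k$ ends with $l$ rejected points, these also account for at most $l$ ascents. The number of ascents up to $k$ is thus at most the number of rejected points up to $k$, and Theorem \ref{thm:lower} applies.
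\end{proof}

Corollary \ref{cor:line} limits what can be achieved by making the line search in \cite{iiduka} more reliable. Suppose that, for every $T\in\mathcal{T}_R$, a deterministic rule for the direction and the initial step size produces trial points that are always accepted. Then its worst-case residual is of order at least $R/\sqrt n$, which the constant step size $1/2$ already attains. This remains true if the Wolfe-type conditions are weakened to the mere requirement that the residual does not increase.

\section{Conclusion and Future Work}\label{sec:5}
For deterministic algorithms in dimension at least $2n+1$, we determined the minimax residual for Problem \eqref{prob} with $n$ evaluations and at most $m$ ascents. Up to absolute constants, it is $Rn^{-1+2^{-m-1}}$, and it is attained by the Krasnosel'ski\u\i-Mann algorithm with at most $m$ restarts from averages. Each additional ascent halves the gap between the best exponent and the unrestricted exponent $1$.

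Three questions remain. First, we do not claim that Corollary \ref{cor:line} is sharp for $m\geq1$. After a restart, Algorithm \ref{algo} may spend many evaluations above the best residual found so far, so limiting the number of rejected points may be more restrictive than limiting the number of ascents. Second, the proof of Theorem \ref{thm:lower} relies on determinism, and we do not know whether randomization helps. Third, the hard instances are general nonexpansive mappings. The lower bound is not asserted for the projected gradient mappings $P_C(\mathrm{Id}-\lambda\nabla f)$ of constrained smooth convex optimization, and it would be interesting to find the corresponding exponents for that class.

\end{document}
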